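# Long Steps for the Monotone SDLCP by Randomized Inexact Centering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Shida and Shindoh gave a predictor-corrector method with inexact directions for the monotone SDLCP (semidefinite linear complementarity problem) in $n\times n$ matrices. It reduces the path parameter by the ratio $1-\delta/n$ per iteration, or $1-\delta/\sqrt n$ from a feasible start. We keep their trajectory, neighborhood and hypothesis: a solution exists, and the initial point is feasible or dominates a solution up to a constant factor. Our randomized method attains any fixed ratio. An iteration consists of a set-up costing as much as one exact Newton direction, followed by $O(n^4\log^5 n)$ expected operations in exact real arithmetic. For every attainable matrix multiplication exponent $\omega>2$, the ratio can even be $n^{2-\omega}$, and relative accuracy $\epsilon$ costs $O(n^{2\omega}(1+\log(1/\epsilon)/\log n))$ expected operations. Under the same hypothesis we lower the best exponents known to us for SDPs with $n^a$ independent constraints. This holds for $7/4<a<2$ with dense data, and for $14/9<a<2$ when the constraints have $O(n^2)$ nonzero entries in total.

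**Key words** Semidefinite Linear Complementarity Problem, Semidefinite Programming, Infeasible-Interior-Point Method, Inexact Computation, Randomized Algorithm

## 1. Introduction.

Interior-point methods for the SDP (semidefinite program) and the monotone SDLCP spend most of their work on search directions. An exact direction for the SDLCP solves a dense linear system of order $N=n(n+1)/2$. This takes $O(n^{2\omega})$ operations when $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. Three lines of work try to reduce the total expense.

- *Inexact directions.* Kojima-Shida-Shindoh [8] replaced the linearized centrality equation by an inequality. Their main theorem [8, Theorem 5.2] gives the convergence ratio $1-\delta/n$ from an infeasible start and $1-\delta/\sqrt n$ from a feasible one. These ratios match those of Potra-Sheng [13] for exact directions. Zhou-Toh [15] also allowed errors in the feasibility equations, with $O(n^2\log(1/\epsilon))$ iterations.
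- *Amortized short steps.* For an SDP with $m$ constraints, Jiang et al. [6] obtained the cost $\sqrt n(mn^2+m^\omega+n^\omega)$, and Huang et al. [5] obtained $\sqrt n(m^2+n^4)+m^\omega+n^{2\omega}$. Using the exponent $9/4$ of [12] and related rectangular bounds, Song-Zhang [14] obtained $\min\{\sqrt n\,m^{9/4},\,mn^{5/2}\}$ for $n^{3/2}<m\le n^2$. These figures omit logarithms and arbitrarily small powers of $n$.
- *Long steps for linear programs.* Jiang-Kyng-Zöcklein [7] reduce the path parameter of a linear program by a constant ratio, using one matrix inversion and randomized coordinate mirror descent.

This paper improves the ratios of [8] without raising the order of the cost of an exact iteration. Assume, as in [8], that a solution exists and that the initial point is feasible or dominates a solution up to a constant factor. Our algorithm then attains the ratio $n^{2-\omega}$ with $O(n^{2\omega})$ expected operations per iteration. With ordinary matrix multiplication, for example, the ratio $1-\delta/n$ becomes $1/n$. The total costs compare as follows, where the directions of [8] are computed by a direct method.

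| | Ratio | Operations for accuracy $\epsilon$ |
|---|---|---|
| [8], infeasible start | $1-\delta/n$ | $O(n^{2\omega+1}\log(1/\epsilon))$ |
| [8], feasible start | $1-\delta/\sqrt n$ | $O(n^{2\omega+1/2}\log(1/\epsilon))$ |
| Theorem 5.2 below, either start | $n^{2-\omega}$ | $O(n^{2\omega}(1+\log(1/\epsilon)/\log n))$ expected |

Inverse polynomial accuracy thus costs as much as a constant number of exact directions. At $\omega=9/4$ our exponent equals that of [5] for the SDP. Our bound, however, has no separate term $n^{9/2}$, so it follows every further decrease of $\omega$.

For the SDP we also gain a power of $n$ at the present value of $\omega$. Assume in addition that the constraint matrices are linearly independent. With the same omissions as above, our cost is $n^2m^{5/4}+n^{17/4}$ for dense data. It is $m^{9/4}+mn^{9/4}+n^4$ if the constraint matrices have $O(n^2)$ nonzero entries in total. For $m=n^a$, these bounds are polynomially smaller than that of [14] when $7/4<a<2$ and $14/9<a<2$, respectively. At $a=9/5$ the exponent drops from $4.3$ to $4.25$ and $4.05$. From an infeasible start our output is approximately feasible on both sides, whereas the output of [14] is exactly feasible on one side.

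The plan of an iteration is that of [7]: take a long step, bound the size of the target, write feasibility with a nonexpansive operator, and decrease a Bregman distance by random one-dimensional steps. Lemma 6.2 is a matrix counterpart of [7, Lemma 2.9]. The nonexpansive description of a monotone set is due to Minty [10], and sampling by curvature follows Nesterov [11]. The tree sampler with rejection comes from van den Brand et al. [1] and is also used in [14].

The nonlinearity in [7] acts on each coordinate separately. For matrices, a change in one entry alters the whole matrix function. We overcome this with three ingredients.

- A Cayley transform turns a coordinate step into rank-two changes of both matrix variables, and keeps them exactly inverse to each other.
- The total curvature is at most the square of a trace. For a fixed ratio this is of the order of the dimension $N$, so $O(N\log n)$ steps suffice.
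- The analysis holds in every orthonormal basis. For a dense SDP this lets us avoid forming an $N\times N$ projection matrix.

Section 2 fixes the setting and bounds the target of a long step. Section 3 introduces the directions, and Section 4 gives their step lengths and the rule for selecting them. Section 5 states the algorithm and derives the main theorem from a key lemma, which is proved in Section 6. The Appendix counts operations.

## 2. Preliminaries.

### 2.1 Symbols and Notation.

Let $n\ge2$ and $N=n(n+1)/2$. We write $\mathcal S$ for the space of real symmetric $n\times n$ matrices, with inner product $A\bullet B=\operatorname{tr}AB$ and Frobenius norm $\|\cdot\|_F$. Its positive semidefinite and positive definite cones are $\mathcal S_+$ and $\mathcal S_{++}$. The *standard basis* of $\mathcal S$ consists of the matrices $e_ie_i^T$ and $(e_ie_j^T+e_je_i^T)/\sqrt2$ for $i<j$.

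An *operation* is an exact real arithmetic operation, comparison, square root or logarithm, or a draw of a uniform or standard normal random number. We fix $\omega\in(2,3]$ such that $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. The same bound then holds for inversion [2] and for the QR factorization with a square orthogonal factor [3]. Constants in $O(\cdot)$ may depend on the multiplication method and on the neighborhood parameter $\gamma$.

### 2.2 The Monotone SDLCP and the SDP.

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an $N$-dimensional affine subspace. We assume that it is monotone, that is, $(X-X')\bullet(Y-Y')\ge0$ for any two of its points. The SDLCP asks for
$$(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\quad\text{with}\quad X\bullet Y=0. \tag{1}$$
The input is a description $\mathcal F=\{(X,Y):\mathcal AX+\mathcal BY=C\}$, where the linear operators $\mathcal A,\mathcal B$ on $\mathcal S$ are given as $N\times N$ matrices. *Throughout, we assume that (1) has a solution $(X^*,Y^*)$.*

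A primal-dual pair of SDPs corresponds to
$$\mathcal F=\{(X,Y):\ X+A_0\in\operatorname{span}\{A_1,\dots,A_m\},\ \ A_i\bullet Y=a_i\ (i=1,\dots,m)\}. \tag{2}$$
In this case the input consists of the $A_i\in\mathcal S$ and the numbers $a_i$, and we assume $A_1,\dots,A_m$ linearly independent. The solutions of (1) are the optimal pairs with zero duality gap.

### 2.3 The Infeasible Central Trajectory and Its Neighborhood.

Fix $\gamma\in(0,1)$ and an initial point $(X^0,Y^0)\in\mathcal S_{++}\times\mathcal S_{++}$. Put $\mu^0=X^0\bullet Y^0/n$. As in [8], define for $\theta\in(0,1]$
$$\mathcal F(\theta)=\mathcal F+\theta(X^0-X^*,\,Y^0-Y^*),$$
$$\mathcal N(\gamma,\theta)=\{(X,Y)\in\mathcal F(\theta)\cap(\mathcal S_{++}\times\mathcal S_{++}):\ \|X^{1/2}YX^{1/2}-\theta\mu^0I\|_F\le\gamma\theta\mu^0\}.$$
The space $\mathcal F(\theta)$ is known without $(X^*,Y^*)$: replace $C$ by $(1-\theta)C+\theta(\mathcal AX^0+\mathcal BY^0)$. We require $(X^0,Y^0)\in\mathcal N(\gamma,1)$.

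Every $(X,Y)\in\mathcal N(\gamma,\theta)$ satisfies
$$Y\succeq(1-\gamma)\theta\mu^0X^{-1},\qquad X\bullet Y\le2n\theta\mu^0. \tag{3}$$
Its residual in the linear equations is $\theta$ times the initial residual. We say that it has *accuracy $\epsilon$* if $\theta\le\epsilon$.

We measure the quality of the initial point by
$$\zeta=\begin{cases}0&\text{if }(X^0,Y^0)\in\mathcal F,\\ (X^0\bullet Y^*+X^*\bullet Y^0)/(n\mu^0)&\text{otherwise.}\end{cases}\tag{4}$$
The hypothesis of [8, Theorem 5.2] is that $X^*\preceq\nu X^0$ and $Y^*\preceq\nu Y^0$ for a constant $\nu$, which is called $\omega$ there. It implies $\zeta\le2\nu$. In particular, $\zeta\le2$ if $X^0=Y^0=\rho I$ and $\rho$ bounds the eigenvalues of a solution. Our algorithm does not use $\zeta$.

**Lemma 2.1.** [9, Theorem 3.1] *If an $N$-dimensional monotone affine subspace of $\mathcal S\times\mathcal S$ meets $\mathcal S_{++}\times\mathcal S_{++}$, then for every $\mu>0$ it contains a unique $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$ with $XY=\mu I$.*

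### 2.4 The Target of a Long Step.

Fix the desired ratio $\beta\in(0,1)$, and put $\lambda=(1+\zeta)/\sqrt\beta$. The next lemma uses the standard monotonicity argument of infeasible-interior-point methods.

**Lemma 2.2.** *Let $(X,Y)\in\mathcal N(\gamma,\theta)$, where either $\theta\le\beta$ or $(\theta,X,Y)=(1,X^0,Y^0)$. Put $\mu=\theta\mu^0$. Then $\mathcal F(\beta\theta)$ contains a positive definite pair $(\bar X,\bar Y)$ with $\bar X\bar Y=\beta\mu I$, and*
$$X\bullet\bar Y+\bar X\bullet Y\le(6+\zeta)n\mu .$$

*Proof:* If the initial point is feasible, then $(X,Y)\in\mathcal F(\beta\theta)=\mathcal F$. Lemma 2.1 gives the pair, and monotonicity bounds the left side by $X\bullet Y+\bar X\bullet\bar Y\le3n\mu$.

Otherwise, put $\xi=X\bullet Y^*+X^*\bullet Y$. The point $\beta(X,Y)+(1-\beta)(X^*,Y^*)$ is positive definite and lies in $\mathcal F(\beta\theta)$, so $(\bar X,\bar Y)$ exists. Apply monotonicity to these two points, drop the nonnegative terms $X^*\bullet\bar Y$ and $\bar X\bullet Y^*$, and divide by $\beta$. This gives
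$$X\bullet\bar Y+\bar X\bullet Y\le n\mu+\beta X\bullet Y+(1-\beta)\xi\le3n\mu+(1-\beta)\xi .$$
At the initial point, $\xi=\zeta n\mu$. If $\theta\le\beta$, compare $(X,Y)$ with $\theta(X^0,Y^0)+(1-\theta)(X^*,Y^*)\in\mathcal F(\theta)$ in the same way:
$$(1-\theta)\xi\le X\bullet Y+\theta^2n\mu^0+\theta(1-\theta)\zeta n\mu^0\le(3+\zeta)n\mu .$$
Since $1-\beta\le1-\theta$, the claim follows. ∎

## 3. Centering Directions.

### 3.1 Derivation and Definition.

Let $\theta,\mu,X,Y$ be as in Lemma 2.2, and let $X=LL^T$ be the Cholesky factorization. Introduce scaled variables $(U,V)$ through
$$\Psi(U,V)=\big(\sqrt\beta\,LUL^T,\ \sqrt\beta\,\mu L^{-T}VL^{-1}\big),\qquad \mathcal G=\Psi^{-1}(\mathcal F(\beta\theta)).$$
The product of the two components of $\Psi(U,V)$ is similar to $\beta\mu UV$. Hence $\mathcal G$ is monotone, and $(\bar U,\bar V)=\Psi^{-1}(\bar X,\bar Y)$ satisfies $\bar U\bar V=I$.

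**Lemma 3.1.** *There are a linear operator $\mathcal Q$ on $\mathcal S$ and a matrix $Z\in\mathcal S$ such that*
$$\mathcal G=\{(U,V):U-V=\mathcal Q(U+V)+Z\},\qquad\|\mathcal QH\|_F\le\|H\|_F\quad(H\in\mathcal S).$$

*Proof:* Write the equations of $\mathcal G$ as $\mathcal A'U+\mathcal B'V=C'$. If $(\mathcal A'-\mathcal B')H=O$, then $(H,-H)$ is a difference of two points of $\mathcal G$, and monotonicity forces $H=O$. So we may take
$$\mathcal Q=-(\mathcal A'-\mathcal B')^{-1}(\mathcal A'+\mathcal B'),\qquad Z=2(\mathcal A'-\mathcal B')^{-1}C'. \tag{5}$$
For every $H$, the pair $(H+\mathcal QH,\,H-\mathcal QH)$ is a difference of two points of $\mathcal G$. Therefore $\|H\|_F^2-\|\mathcal QH\|_F^2\ge0$. ∎

The operator $\mathcal A'-\mathcal B'$ plays the role of the Newton matrix. It is the only $N\times N$ matrix that an iteration inverts.

We parametrize the equation $UV=I$ exactly. For $T$ in $\mathcal T=\{T\in\mathcal S:-I\prec T\prec I\}$, put
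$$P=(I-T)^{-1},\quad M=(I+T)^{-1},\quad G=P-M,\quad S=P+M,\quad s=\operatorname{tr}S,$$
$$U=2P-I,\qquad V=2M-I .$$
Then $U=(I+T)(I-T)^{-1}=V^{-1}$, and $T\mapsto U$ is a bijection from $\mathcal T$ onto $\mathcal S_{++}$. Since $S=2(I-T^2)^{-1}$, we have $s\ge2n$.

Let $\bar T$ correspond to $\bar U$. A bar denotes a value at $\bar T$. Lemma 2.2 and (3) give
$$\bar s=n+\frac{X^{-1}\bullet\bar X+X\bullet\bar Y/\mu}{2\sqrt\beta}\le n+\frac{(6+\zeta)n}{2(1-\gamma)\sqrt\beta}\le\frac{4\lambda n}{1-\gamma}. \tag{6}$$

The infeasibility of $(U,V)$ is measured by
$$R=\tfrac12\big(U-V-\mathcal Q(U+V)-Z\big)=G-\mathcal Q(S-I)-\tfrac12Z .$$
As $\bar R=O$, we also have
$$R=(G-\bar G)-\mathcal Q(S-\bar S). \tag{7}$$
Our criterion for an inexact solution is
$$6s\|R\|_F\le\gamma. \tag{8}$$

**Lemma 3.2.** *If $T\in\mathcal T$ satisfies (8), then $\Psi(U-R,V+R)\in\mathcal N(\gamma,\beta\theta)$.*

*Proof:* The pair $(\hat U,\hat V)=(U-R,V+R)$ has sum $U+V$ and difference $U-V-2R$, so it lies in $\mathcal G$. Put $H_1=V^{1/2}RV^{1/2}$ and $H_2=U^{1/2}RU^{1/2}$. Since $U,V\preceq2sI$, both have Frobenius norm at most $\gamma/3$. Thus
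$$\hat U=U^{1/2}(I-H_1)U^{1/2}\quad\text{and}\quad\hat V=U^{-1/2}(I+H_2)U^{-1/2}$$
are positive definite, and $\hat U^{1/2}\hat V\hat U^{1/2}$ is similar to $(I-H_1)(I+H_2)$. By Schur's inequality, the Euclidean norm of the eigenvalues of a matrix is at most its Frobenius norm. Hence
$$\|\hat U^{1/2}\hat V\hat U^{1/2}-I\|_F\le\|H_2-H_1-H_1H_2\|_F\le2\gamma/3+\gamma^2/9\le\gamma .$$
The norm in the definition of $\mathcal N$ depends only on the eigenvalues of the product, and $\Psi$ multiplies these by $\beta\mu$. ∎

To reach (8), we fix an orthonormal basis $E_1,\dots,E_N$ of $\mathcal S$ and move $T$ along one basis element at a time. We call the $E_r$ the *centering directions*.

### 3.2 Special Cases.

For the SDP (2), let $\Pi$ be the orthogonal projection of $\mathcal S$ onto the span of the matrices $\tilde A_i=L^{-1}A_iL^{-T}$ $(i=1,\dots,m)$. The differences of points of $\mathcal G$ form the space $\operatorname{range}\Pi\times\ker\Pi$. Hence $\mathcal QH=2\Pi H-H$. We call an orthonormal basis *adapted* if its first $m$ elements span the range of $\Pi$.

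Table 1 lists the three cases that we treat. The numbers $c_0$ and $c_1$ govern the costs of the set-up and of one step; see Lemma 4.2.

**Table 1: Centering directions and cost parameters.**

| Case | Problem | Basis | $c_0$ | $c_1$ |
|---|---|---|---|---|
| (a) | monotone SDLCP | standard | $n^{2\omega}$ | $n^2$ |
| (b) | SDP | adapted | $n^2m^{\omega-1}\log n$ | $n^\omega$ |
| (c) | SDP with $O(n^2)$ nonzeros in total in $A_1,\dots,A_m$ | standard | $m^\omega+mn^\omega$ | $n^2$ |

## 4. Step Length and Choice of Direction.

This section uses a parameter $\Lambda\ge2n$, which is a guess for an upper bound on $\bar s$.

### 4.1 Step Length.

At $T\in\mathcal T$, define a local norm by
$$\|H\|_T^2=\operatorname{tr}(PHPH)+\operatorname{tr}(MHMH).$$
Put
$$W=\begin{cases}R&\text{if }s\le4\Lambda,\\ \dfrac{s}{2n}\,T&\text{if }s>4\Lambda,\end{cases}\qquad w_r=\|E_r\|_T^2+(E_r\bullet W)^2,\qquad\Omega=16\max\{s,4\Lambda\}^2 .$$
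The second form of $W$ pulls $T$ back when the trace has become too large. The step along $E_r$ is
$$T^{(r)}=T-\frac{E_r\bullet W}{2w_r}\,E_r. \tag{9}$$

Since $w_r\ge2|E_r\bullet W|\,\|E_r\|_T$, the displacement $H=T^{(r)}-T$ satisfies $\|H\|_T\le1/4$. The eigenvalues of $P^{1/2}HP^{1/2}$ and $M^{1/2}HM^{1/2}$ therefore lie in $[-1/4,1/4]$. So $T^{(r)}\in\mathcal T$, whatever the value of $\Lambda$.

### 4.2 Choice of Direction.

We want to take the step (9) with probability $w_r/\Omega$, without computing all the $w_r$. Define
$$d=\lceil\log_2N\rceil,\quad\eta=\Big(\frac{\gamma}{72\Lambda^2}\Big)^2,\quad K=\Big\lceil1024\Lambda^2\log\frac{8\Lambda}{\eta}\Big\rceil,\quad q=\lceil128d^2\log(16NK)\rceil .$$
Split $\{1,\dots,N\}$ repeatedly into halves to obtain a binary tree of depth $d$ with fewer than $2N$ nodes. We identify a node $v$ with its set of indices and put $w_v=\sum_{r\in v}w_r$.

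Given independent standard normal numbers $g_{hr}$ $(1\le h\le q,\ 1\le r\le N)$, let $F_{hv}=\sum_{r\in v}g_{hr}E_r$. We estimate $w_v$ by
$$\hat w_v=\frac1q\sum_{h=1}^q\|F_{hv}\|_T^2+\frac1q\sum_{h=1}^q(F_{hv}\bullet W)^2. \tag{10}$$
For the standard basis we replace the first term by the exact value $\sum_{r\in v}\|E_r\|_T^2$, which is cheaper to compute. With probability one, all the estimates are positive.

**Procedure 4.1.**

**Step 0:** Draw the $g_{hr}$, form all the $F_{hv}$, and let $T=O$.

**Step 1:** Repeat the following $K$ times.

- Walk from the root to a leaf $r$, choosing each child $v$ with probability proportional to $\hat w_v$. Let $\pi_r$ be the product of the probabilities of the choices made.
- Compute $w_r$. With probability $\min\{1,w_r/(\Omega\pi_r)\}$, replace $T$ by $T^{(r)}$.

**Step 2:** If (8) holds, return $\Psi(U-R,V+R)$. Otherwise report failure. ∎

**Lemma 4.2.** *In each case of Table 1, after a set-up of $O(c_0+c_1n^2)$ operations that does not depend on $\Lambda$, a call of Procedure 4.1 takes $O(c_1\Lambda^2\log^5\Lambda)$ operations.*

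The proof is in the Appendix.

## 5. Long-Step Infeasible-Interior-Point Algorithm.

Choose $\epsilon,\beta,\gamma\in(0,1)$ and $(X^0,Y^0)\in\mathcal N(\gamma,1)$.

**Algorithm 5.1.**

**Step 0:** Set $k=0$ and $\theta^0=1$.

**Step 1:** Stop if $\theta^k\le\epsilon$.

**Step 2 (Set-up):** Carry out the set-up of Lemma 4.2 at $(\theta,X,Y)=(\theta^k,X^k,Y^k)$.

**Step 3 (Centering):** For $j=0,1,2,\dots$, call Procedure 4.1 with $\Lambda=\Lambda_j=2^{j/3}\cdot2n$ and fresh random numbers, until a call succeeds. Let $(X^{k+1},Y^{k+1})$ be its output.

**Step 4:** Set $\theta^{k+1}=\beta\theta^k$, increase $k$ by one, and return to Step 1. ∎

**Theorem 5.2.** *Assume that (1) has a solution. Let $\zeta$ be given by (4), and let $\lambda=(1+\zeta)/\sqrt\beta$.*

*(i) With probability one, every iteration ends and $(X^k,Y^k)\in\mathcal N(\gamma,\beta^k)$ for all iterates. The algorithm reaches accuracy $\epsilon$ in $\lceil\log(1/\epsilon)/\log(1/\beta)\rceil$ iterations.*

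*(ii) In each case of Table 1, the expected number of operations in an iteration, given the preceding iterations, is*
$$O\big(c_0+c_1\lambda^2n^2\log^5(\lambda n)\big).$$
*For the general monotone SDLCP this is $O(n^{2\omega}+\lambda^2n^4\log^5(\lambda n))$.*

*(iii) If $\zeta=O(1)$ and $\beta=n^{2-\omega}$, the expected total number of operations in case (a) is*
$$O\Big(n^{2\omega}\Big(1+\frac{\log(1/\epsilon)}{\log n}\Big)\Big).$$

*(iv) If $\zeta=O(1)$ and $\beta=1/2$, the expected total for the SDP (2) with linearly independent constraint matrices is*
$$O\big((n^2m^{\omega-1}\log n+n^{2+\omega}\log^5n)\log(2/\epsilon)\big)\quad\text{in case (b)},$$
$$O\big((m^\omega+mn^\omega+n^4\log^5n)\log(2/\epsilon)\big)\quad\text{in case (c)}.$$

The output always lies in the neighborhood, and randomness affects only which point is returned and the running time. The theorem rests on the following lemma, proved in Section 6.

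**Lemma 5.3.** *If $\Lambda\ge\bar s$, then Procedure 4.1 succeeds with probability at least $1/2$.*

*Proof of Theorem 5.2:* (i) Suppose that $(X^k,Y^k)\in\mathcal N(\gamma,\beta^k)$. Lemma 2.2 applies, so $\bar T$ exists. Let $j_0$ be the least $j$ with $\Lambda_j\ge\bar s$. By Lemma 5.3, the call with index $j_0+i$ is made with probability at most $2^{-i}$. Hence Step 3 ends with probability one. By Lemma 3.2, its output lies in $\mathcal N(\gamma,\beta^{k+1})$.

(ii) Since $\Lambda_0=2n\le\bar s$, we have $\Lambda_{j_0}\le2^{1/3}\bar s$. By Lemma 4.2, the calls with $j<j_0$ cost $O(c_1\bar s^2\log^5\bar s)$ together. The expected cost of the remaining calls is
$$O\Big(c_1\bar s^2\sum_{i\ge0}2^{-i}\,2^{2i/3}(i+\log\bar s)^5\Big)=O(c_1\bar s^2\log^5\bar s).$$
Now use (6) and add the cost of the set-up.

(iii) Here $\lambda^2=O(n^{\omega-2})$. As $\omega>2$, an iteration costs $O(n^{2\omega}+n^{2+\omega}\log^5n)=O(n^{2\omega})$ in expectation. By (i), there are at most $1+\log(1/\epsilon)/((\omega-2)\log n)$ iterations.

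(iv) Here $\lambda=O(1)$, and the bounds follow from (i), (ii) and Table 1. ∎

## 6. Proof of Lemma 5.3.

Assume $\Lambda\ge\bar s$ throughout this section. The function
$$b(T)=-\log\det(I-T)-\log\det(I+T)$$
is convex and nonnegative on $\mathcal T$, and its gradient is $G$. We measure progress by the Bregman distance
$$D(T)=b(T)-b(\bar T)-\bar G\bullet(T-\bar T)\ge0 .$$
Write $\Delta T=T-\bar T$, $\Delta G=G-\bar G$, and so on. From $PT=P-I$ and $MT=I-M$ we get
$$G\bullet T=s-2n,\qquad D(O)=\bar s-2n-b(\bar T)\le\Lambda. \tag{11}$$

Lemma 6.1 shows that a small value of $D$ implies (8). Lemmas 6.2 to 6.4 show that ideal sampling makes $D$ small. Lemma 6.5 links ideal sampling to Procedure 4.1.

**Lemma 6.1.** *If $D(T)\le\eta$, then (8) holds.*

*Proof:* Let $x$ run through the $2n$ eigenvalues of $\bar P^{1/2}(I-T)\bar P^{1/2}$ and $\bar M^{1/2}(I+T)\bar M^{1/2}$. Then
$$D(T)=\sum(x-1-\log x).$$
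Since $\eta<\log2-1/2$, every $x$ exceeds $1/2$. Taylor's theorem gives
$$x-1-\log x\ge\frac{(x-1)^2}{2\max\{1,x\}^2}\ge\frac18\Big(\frac1x-1\Big)^2 .$$
The numbers $1/x<2$ are the eigenvalues of $\bar P^{-1/2}P\bar P^{-1/2}$ and $\bar M^{-1/2}M\bar M^{-1/2}$. Hence $s\le2\bar s\le2\Lambda$. As $\bar P,\bar M\preceq\Lambda I$, we also obtain
$$\|\Delta P\|_F^2+\|\Delta M\|_F^2\le8\Lambda^2\eta .$$
By (7) and Lemma 3.1,
$$\|R\|_F\le\|\Delta G\|_F+\|\Delta S\|_F\le2\big(\|\Delta P\|_F^2+\|\Delta M\|_F^2\big)^{1/2}\le6\Lambda\sqrt\eta .$$
Thus $6s\|R\|_F\le72\Lambda^2\sqrt\eta=\gamma$. ∎

**Lemma 6.2.** *For every $T\in\mathcal T$,*
$$2\Delta G\bullet W-\|W\|_F^2\ \ge\ \begin{cases}D(T)&\text{if }s\le4\Lambda,\\ s^2/(4n)&\text{if }s>4\Lambda.\end{cases}$$

*Proof:* Let $s\le4\Lambda$, so that $W=R$. By (7) and Lemma 3.1,
$$2\Delta G\bullet R-\|R\|_F^2=\|\Delta G\|_F^2-\|\mathcal Q\Delta S\|_F^2\ge\|\Delta G\|_F^2-\|\Delta S\|_F^2=-4\,\Delta P\bullet\Delta M .$$
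Take spectral decompositions $T=\sum_it_iu_iu_i^T$ and $\bar T=\sum_j\bar t_j\bar u_j\bar u_j^T$. For every function $f$ on $(-1,1)$,
$$u_i^T\big(f(T)-f(\bar T)\big)\bar u_j=\big(f(t_i)-f(\bar t_j)\big)\,u_i^T\bar u_j .$$
Compute inner products in the orthonormal basis $\{u_i\bar u_j^T\}$ of the space of all $n\times n$ matrices. With
$$\kappa_{ij}=\frac{(u_i^T\bar u_j)^2(t_i-\bar t_j)^2}{(1-t_i^2)(1-\bar t_j^2)}\ge0,$$
this yields
$$-4\,\Delta P\bullet\Delta M=4\sum_{i,j}\kappa_{ij},\qquad\Delta G\bullet\Delta T=\sum_{i,j}(2+2t_i\bar t_j)\,\kappa_{ij}.$$
Since $t_i\bar t_j<1$, the first quantity is at least the second. Convexity of $b$ gives $\Delta G\bullet\Delta T\ge D(T)$, which proves the first case.

Let $s>4\Lambda$. From $-I\prec T\prec I$ we get $\bar G\bullet T\le\operatorname{tr}\bar P+\operatorname{tr}\bar M=\bar s$ and $\|T\|_F^2\le n$. By (11),
$$\Delta G\bullet T\ge s-2n-\bar s\ge s-2\Lambda\ge s/2 .$$
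Therefore $\Delta G\bullet W\ge s^2/(4n)$, while $\|W\|_F^2\le s^2/(4n)$. ∎

**Lemma 6.3.** *For every $T\in\mathcal T$, we have $\sum_rw_r\le\Omega/2$.*

*Proof:* The sum $\sum_r\|E_r\|_T^2$ is the trace of a quadratic form on $\mathcal S$, so we may evaluate it in the standard basis. There
$$\operatorname{tr}(PEPE)=\begin{cases}P_{ii}^2&\text{for }E=e_ie_i^T,\\ P_{ii}P_{jj}+P_{ij}^2&\text{for }E=(e_ie_j^T+e_je_i^T)/\sqrt2,\end{cases}\tag{12}$$
and the same holds for $M$. As $P_{ij}^2\le P_{ii}P_{jj}$ and $M_{ij}^2\le M_{ii}M_{jj}$, the sum is at most $(\operatorname{tr}P)^2+(\operatorname{tr}M)^2\le s^2$. Hence $\sum_rw_r\le s^2+\|W\|_F^2$.

If $s>4\Lambda$, this is at most $2s^2\le\Omega/2$. If $s\le4\Lambda$, then (7) and $\|G\|_F,\|S\|_F\le s$ give $\|R\|_F\le2(s+\bar s)\le10\Lambda$. In that case $\sum_rw_r\le116\Lambda^2\le\Omega/2$. ∎

By Lemma 6.3 we may define the *ideal chain* $T_0=O,T_1,\dots,T_K$. From a state $T$ it moves to $T^{(r)}$ with probability $w_r/\Omega$, and it stays at $T$ with the remaining probability.

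**Lemma 6.4.** *The ideal chain satisfies $D(T_K)\le\eta$ with probability at least $3/4$.*

*Proof:* Let $H=T^{(r)}-T$, and let $x$ run through the eigenvalues of $P^{1/2}HP^{1/2}$ and $-M^{1/2}HM^{1/2}$. Then $|x|\le1/4$, $\sum x=G\bullet H$ and $\sum x^2=\|H\|_T^2$. Thus
$$b(T+H)-b(T)=-\sum\log(1-x)\le G\bullet H+\|H\|_T^2 .$$
Using (9) and $\|E_r\|_T^2\le w_r$, we obtain
$$D(T^{(r)})\le D(T)-\frac{2(E_r\bullet\Delta G)(E_r\bullet W)-(E_r\bullet W)^2}{4w_r}.$$
Write $D_\ell=D(T_\ell)$. Averaging with the probabilities $w_r/\Omega$ gives
$$\mathbb E[D_{\ell+1}\mid T_\ell=T]\le D(T)-\frac{2\Delta G\bullet W-\|W\|_F^2}{4\Omega}.$$
By Lemma 6.2, it follows that
$$\mathbb E[D_{\ell+1}\mid T_\ell]\le D_\ell-\min\Big\{\frac{D_\ell}{1024\Lambda^2},\ \frac1{256n}\Big\}. \tag{13}$$

So $(D_\ell)$ is a nonnegative supermartingale, and $D_0\le\Lambda$ by (11). Let $J_\ell$ be the indicator of the event that $D_0,\dots,D_\ell\le8\Lambda$. The maximal inequality gives $\Pr(J_K=0)\le1/8$.

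When $D_\ell\le8\Lambda$, the minimum in (13) equals its first term, because $\Lambda\ge2n$. Hence
$$\mathbb E[D_{\ell+1}J_{\ell+1}]\le\mathbb E[D_{\ell+1}J_\ell]\le\Big(1-\frac1{1024\Lambda^2}\Big)\mathbb E[D_\ell J_\ell].$$
By the choice of $K$, we get $\mathbb E[D_KJ_K]\le\eta/8$. Markov's inequality gives $\Pr(D_K>\eta,\ J_K=1)\le1/8$. ∎

Call the array $g=(g_{hr})$ *accurate at $T$* if $|\hat w_v-w_v|\le w_v/(4d)$ for every node $v$.

**Lemma 6.5.** *Fix $T\in\mathcal T$.*

*(i) The array $g$ is accurate at $T$ with probability at least $1-1/(4K)$.*

*(ii) If $g$ is accurate at $T$, then a pass through Step 1 of Procedure 4.1 at $T$ selects and accepts the index $r$ with probability exactly $w_r/\Omega$.*

*Proof:* (i) Fix a node $v$. The random part of $\hat w_v$ has the form $q^{-1}\sum_hg_h^T\Sigma g_h$, where $g_h=(g_{hr})_{r\in v}$ and $\Sigma$ is positive semidefinite. It estimates $\operatorname{tr}\Sigma\le w_v$.

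If $\Sigma=O$, there is no error. Otherwise, diagonalizing $\Sigma$ shows that the ratio $z$ of this random part to $\operatorname{tr}\Sigma$ is a convex combination of variables distributed as $\chi^2_q/q$. The standard bound $\mathbb E\,e^{t(\chi_q^2-q)}\le e^{2qt^2}$ for $|t|\le1/4$, together with convexity of the exponential, gives $\mathbb E\,e^{tq(z-1)}\le e^{2qt^2}$. Taking $t=\pm1/(16d)$, we get
$$\Pr\Big(|z-1|>\frac1{4d}\Big)\le2e^{-q/(128d^2)}\le\frac1{8NK}.$$
A union bound over fewer than $2N$ nodes proves (i).

(ii) The walk passes from a node $v$ to its child $v'$ with probability at least
$$\frac{1-1/(4d)}{1+1/(4d)}\cdot\frac{w_{v'}}{w_v}\ge\Big(1-\frac1{2d}\Big)\frac{w_{v'}}{w_v}.$$
Multiplying at most $d$ such bounds and using Lemma 6.3 gives
$$\pi_r\ge\frac{w_r}{2\sum_{r'}w_{r'}}\ge\frac{w_r}{\Omega}.$$
So the acceptance probability is $w_r/(\Omega\pi_r)$, and (ii) follows. ∎

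*Proof of Lemma 5.3:* Record a run of Step 1 as a sequence $\sigma\in\{0,1,\dots,N\}^K$ of accepted indices, with $0$ standing for a rejection. The update (9) does not involve $g$. Hence $\sigma$ alone determines the states $T_0,\dots,T_K$. Let $p(\sigma)$ be the probability of $\sigma$ under the ideal chain.

Fix $\sigma$. By Lemma 6.5 (i), with probability at least $3/4$ the array $g$ is accurate at all of $T_0,\dots,T_{K-1}$. Given any such $g$, Lemma 6.5 (ii) shows that the procedure produces $\sigma$ with probability $p(\sigma)$. It therefore produces $\sigma$ with total probability at least $\frac34p(\sigma)$.

Sum over all $\sigma$ with $D(T_K)\le\eta$. By Lemmas 6.1 and 6.4, the procedure succeeds with probability at least $\frac34\cdot\frac34>\frac12$. ∎

## 7. Concluding Remarks.

The term $n^{2\omega}$ cannot be lowered without a faster method for dense linear equations. Let $\mathcal A$ be any nonsingular operator on $\mathcal S$, and let $H$ be scaled so that $\|\mathcal A^{-1}H\|_F\le1$. Take $\mathcal B=0$, $C=\mathcal AI+H$ and $X^0=Y^0=I$. This SDLCP is monotone and has the solution $(I+\mathcal A^{-1}H,\,O)$, so $\zeta\le2$. Every point of $\mathcal F(\theta)$ has $X=I+(1-\theta)\mathcal A^{-1}H$. Thus a single iterate with $\theta<1$ already solves a general linear system of order $N$.

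Theorem 5.2 concerns a new centering procedure, and makes no claim about the step lengths of the algorithm in [8]. Its bounds count exact operations. We have not analyzed rounding errors, and the method as described stores at least of the order of $n^4$ numbers. Unlike [8], it gives no deterministic certificate when the hypothesis on the solution fails. For SDPs with few constraints, the terms $n^4$ and $n^{2+\omega}$ make it slower than the methods of [6, 14].

## Appendix.

We prove Lemma 4.2. The Cholesky factorization, $L^{-1}$ and an evaluation of $\Psi$ take $O(n^3)$ operations. The matrices $F_{hv}$ are formed from the leaves upward in $O(qn^4)$ operations. Sections A1 to A3 verify the cost of the set-up and the following property.

> **(P)** With $O(qn^4)$ extra operations per call and $O(n^2)$ per pass through Step 1, the number $F\bullet\mathcal Q(S-I)$ can be computed in $O(n^2)$ operations whenever $F$ is one of the $F_{hv}$ or $E_r$.

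Given (P), each $F\bullet W$ costs $O(n^2)$. The matrix $R=\sum_r(E_r\bullet R)E_r$ needed in Step 2 costs $O(n^4)$. A pass through Step 1 needs at most $2d$ estimates (10), one exact weight, and an update of $P$ and $M$.

- For the standard basis, (12) gives all the $\|E_r\|_T^2$ and their sums over the nodes in $O(n^2)$ operations. The step (9) has rank at most two, so the Sherman-Morrison-Woodbury formula updates $P$ and $M$ in $O(n^2)$ operations.
- For an adapted basis, each $\|F\|_T^2$ costs $O(n^\omega)$, and so does recomputing $P$ and $M$.

A pass therefore costs $O(dqc_1)$. Since $\Lambda\ge2n$, we have $d=O(\log\Lambda)$, $K=O(\Lambda^2\log\Lambda)$ and $q=O(\log^3\Lambda)$. A call costs
$$O(qn^4+Kdqc_1)=O(c_1\Lambda^2\log^5\Lambda).$$

### A1. The Monotone SDLCP.

Each row of $\mathcal A$ is a functional $H\mapsto A\bullet H$. The corresponding row of $\mathcal A'$ is given by $\sqrt\beta\,L^TAL$, and $\mathcal B'$ is obtained similarly. This takes $O(Nn^\omega)$ operations. Formula (5) takes $O(N^\omega)$ more, so the set-up costs $O(n^{2\omega})$.

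The rows of the matrix of $\mathcal Q$ give the matrices $\mathcal Q^TE_r$, where $\mathcal Q^T$ is the adjoint. Summing from the leaves upward gives all the $\mathcal Q^TF_{hv}$ in $O(qn^4)$ operations. Now (P) follows from $F\bullet\mathcal Q(S-I)=(\mathcal Q^TF)\bullet(S-I)$.

### A2. The SDP with Dense Data.

Let $\Gamma$ be the positive definite $m\times m$ matrix with $\Gamma_{ij}=\tilde A_i\bullet\tilde A_j$. Put $C_i=\sum_j(\Gamma^{-1})_{ij}\tilde A_j$. Then
$$\Pi H=\sum_{i=1}^m(\tilde A_i\bullet H)\,C_i. \tag{14}$$
With $\theta'=\beta\theta$, the space $\mathcal G$ contains the point
$$U^\circ=\frac{L^{-1}(\theta'X^0-(1-\theta')A_0)L^{-T}}{\sqrt\beta},\qquad V^\circ=\sum_{i=1}^m\frac{(1-\theta')a_i+\theta'A_i\bullet Y^0}{\sqrt\beta\,\mu}\,C_i .$$
Hence
$$Z=2(U^\circ-\Pi U^\circ-V^\circ). \tag{15}$$
The $\tilde A_i$ cost $O(mn^\omega)=O(n^{2+\omega})$ operations. Using $m\times m$ blocks, the matrices $\Gamma$, $\Gamma^{-1}$ and all the $C_i$ cost $O(n^2m^{\omega-1})$. Then (15) costs $O(mn^2+n^3)$.

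We construct an adapted basis by the tree form of the QR factorization [4]. Given any $p\times m$ matrix $B$ with $p\ge m$, the following recursion finds an orthogonal $p\times p$ matrix $\Theta$ such that $\Theta^TB$ vanishes below row $m$.

If $p<2m$, use one QR factorization. Otherwise, split the rows of $B$ into nearly equal parts $B_1,B_2$. Recursively obtain $\Theta_i=[\Theta_i',\Theta_i'']$ for $B_i$, where $\Theta_i'$ has $m$ columns. Stack $\Theta_1'^TB_1$ on $\Theta_2'^TB_2$, and let $\Theta_3$ be the $2m\times2m$ orthogonal factor of this matrix. Then
$$\Theta=\big[\operatorname{diag}(\Theta_1',\Theta_2')\,\Theta_3,\ \ \operatorname{diag}(\Theta_1'',\Theta_2'')\big]$$
has the required property. Apart from the two recursive calls, this takes $O(pm^{\omega-1}+p^2)$ operations. The total is $O(pm^{\omega-1}\log(2p/m)+p^2)$.

Apply this with $p=N$ to the matrix whose columns are the standard coordinates of the $\tilde A_i$. That matrix has rank $m$, so the columns of $\Theta$ represent an adapted basis. The whole set-up costs $O(n^2m^{\omega-1}\log n+n^{2+\omega})$. Finally, $\mathcal Q^TE_r=E_r$ for $r\le m$ and $\mathcal Q^TE_r=-E_r$ for $r>m$. So (P) follows as in A1.

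### A3. The SDP with Sparse Data.

Suppose that $A_1,\dots,A_m$ have $O(n^2)$ nonzero entries in total. Then a linear combination of them costs $O(n^2)$ operations, and so do their $m$ inner products with a given matrix. We have
$$\Gamma_{ij}=A_j\bullet(X^{-1}A_iX^{-1}),\qquad C_i=L^{-1}\Big(\sum_j(\Gamma^{-1})_{ij}A_j\Big)L^{-T}.$$
These formulas and (15) give the set-up in $O(m^\omega+mn^\omega+n^3)$ operations.

By (14),
$$F\bullet\mathcal Q(S-I)=2\sum_{i=1}^m(F\bullet C_i)\,\big(A_i\bullet L^{-T}(S-I)L^{-1}\big)-F\bullet(S-I).$$
The numbers $E_r\bullet C_i$ are read off from the entries of $C_i$. All the $F_{hv}\bullet C_i$ follow from the leaves upward in $O(qNm)=O(qn^4)$ operations.

Each step changes $S$ by a matrix of rank at most four, known in factored form. Hence $L^{-T}(S-I)L^{-1}$ can be updated in $O(n^2)$ operations, and its inner products with all the $A_i$ cost $O(n^2)$ more. This proves (P) and completes the proof of Lemma 4.2. ∎
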